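# THE NUMBER OF ROUND-UPS IN A CONSISTENCY TESTER

Claude

*Autonomous unpublished manuscript*

Blair and Jeroslow proved that the feasible right-hand sides of a rational integer program are those at which a certain Gomory function, a consistency tester, is non-positive. We ask how many round-up operations a tester must contain, a repeated subexpression being counted once, and whether the data need be rational.

For an integer matrix with a fixed number $n$ of columns, rank $n-d$ where $d\ge2$, and entries at most $\Delta$ in absolute value, we show: (1) $O((\log\Delta)^{d-1})$ round-ups always suffice; (2) if $n\ge 2d$, some matrices require $\Omega((\log\Delta)^{d-1})$, and so do some single equations in $2d$ variables. For systems of inequalities with real coefficients we show: (3) a tester exists if and only if every minimal positively dependent set of rows spans a rational subspace, which is the case for almost all matrices. A corresponding criterion is given for a program to have both a tester and a Gomory function for its optimal value.

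*Key words:* Integer Programming, Gomory Functions, Cutting-Planes, Geometry of Numbers.

## 1. Introduction

A *consistency tester* for the constraints

$$Ax=b,\qquad x\ge 0,\ x\text{ integer},\tag{1.1}$$

is a function $f$ such that $f(b)\le0$ exactly when (1.1) has a solution. Blair and Jeroslow (1982, Theorem 5.1) showed that every rational matrix has a tester which is a *Gomory function*, that is, one built from linear functions by non-negative combinations, maxima and round-ups $\lceil\cdot\rceil$. They derived their closed form for the value function from this result.

Linear programs have testers with no round-ups, by Farkas' lemma. Thus the least number $\rho(A)$ of round-ups in a Gomory tester measures what integrality adds. Except in Section 6, we suppose that

$$A\text{ is an integer matrix with } n \text{ columns, rank } n-d<n,\text{ and all } |a_{ij}|\le\Delta,\text{ where }\Delta\ge2.\tag{1.2}$$

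Our main result is that, for fixed $d\ge2$ and $n\ge2d$,

$$\max_A\rho(A)=\Theta\big((\log\Delta)^{d-1}\big)\qquad\text{as }\Delta\to\infty.\tag{1.3}$$

The upper bound holds for all $n$ and $d$. The lower bound persists for a single equation with $2d$ positive coefficients. In particular, membership in a numerical semigroup with three generators can be tested with a bounded number of round-ups, while four generators require $\Theta(\log\Delta)$ in the worst case.

The matrices in the lower bound approximate an irrational system which has no Gomory tester at all. This leads us to ask how far the rationality hypothesis of Blair and Jeroslow can be weakened. For inequality constraints we find the exact condition, and almost all real matrices satisfy it.

The growth in (1.3) is caused by the requirement that one function serve all right-hand sides. Cook, Coullard and Turán (1987) proved that any one inconsistent system has a cutting-plane refutation whose length depends only on the dimension. Hence arguments based on Chvátal rank give no lower bound on $\rho(A)$ that grows with $\Delta$. Value functions differ in this respect, since the familiar triangles of Chvátal (1973) already have rank of order $\Delta$.

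Testers have also been constructed by Ryan (1991) and by Basu, Martin, Ryan and Wang (2019). The work closest to our upper bound is that of Kannan (1992) and of Eisenbrand and Shmonin (2008). The latter show that $O((\log\Delta)^{d-1})$ directions include a direction of least lattice width for every right-hand side. Applying this in each dimension in turn, together with the method of Cook, Coullard and Turán, leads to the exponent $d(d-1)/2$. We obtain $d-1$ by showing that all the lower dimensions together cost no more than the top one.

Our lower bound uses the units of a totally real number field. We take this idea from Bárány, Howe and Lovász (1992), who used it to match the bound of Cook, Hartmann, Kannan and McDiarmid (1992) on the number of vertices of an integer hull. We know of no earlier lower bound on $\rho(A)$ which is unbounded for fixed $n$.

Section 2 translates between Gomory functions and lists of cuts. Section 3 proves the lower bound. Section 4 contains some geometry of numbers, which is used in Section 5 to prove the upper bound. Section 6 treats real coefficients, and Section 7 treats a single equation.

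Some notation is needed. The columns of $A$ are $a_j$. For a real $k$ by $d$ matrix $E$ with rows $E_i$, we put

$$P_v=\{y\in R^d\mid Ey\ge v\}.$$

An *$E$-polyhedron* is the solution set of some of the inequalities $Ey\ge v$, for some $v$. A set is *integer-free* if it contains no integer point. The *width* of $S$ along a row vector $u$ is $\sup_S uy-\inf_S uy$. If $Q$ is a convex body symmetric about the origin, then $|u|_Q=\max_Q uy$. Logarithms have base two. Implied constants depend only on $n$, or on $k$ and $d$.

## 2. Gomory functions and lists of cuts; general background

**Definition 2.1.** A *definition* of a Gomory function $f$ is a finite sequence of functions, ending with $f$, in which each member is one of the following:

(i) a linear function;

(ii) a non-negative combination of two earlier members;

(iii) the maximum of two earlier members;

(iv) the round-up of an earlier member.

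Its *number of round-ups* is the number of steps of type (iv).

Our lower bound allows real coefficients in (i) and (ii). Our constructions use rational coefficients whenever the data are rational.

**Definition 2.2.** For a polyhedron $P$ and an integer row vector $w$, let

$$P[w]=\{y\in P\mid wy\ge\lceil\inf\nolimits_{z\in P} wz\rceil\},$$

with $P[w]=P$ if $P$ is empty or the infimum is $-\infty$. For a *list* $W=(w_1,\dots,w_N)$ of integer vectors, put $P[W]=P[w_1]\cdots[w_N]$. The list *refutes* $P$ if $P[W]=\emptyset$.

Cuts remove no integer points, preserve inclusions, and are compatible with unimodular changes of coordinates. Thus a list which refutes $P$ refutes every polyhedron inside $P$, and it still does so if further vectors are inserted.

The next two lemmas are versions of the usual correspondence between cuts and subadditive functions (see Wolsey (1981)).

**Lemma 2.3.** *Given a real matrix $E$ and a list $W$ of length $N$, there is a Gomory function $f$ with at most $N$ round-ups such that $f(v)\le0$ if and only if $P_v[W]\ne\emptyset$. If $c$ is a non-negative combination of the rows of $E$, there is also a Gomory function equal to $\min\{cy\mid y\in P_v[W]\}$ whenever $P_v[W]\neq\emptyset$.*

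**Proof.** We show by induction on $N$ that this can be done using only linear functions with non-negative coefficients. For $N=0$, let $f(v)$ be the maximum of $\lambda v$ over a finite set of generators of the cone $\{\lambda\ge0\mid\lambda E=0\}$. For the second function use the vertices of $\{\lambda\ge0\mid\lambda E=c\}$.

Now let $w$ be the first member of $W$. If $\{\lambda\ge0\mid\lambda E=w\}$ is empty, this cut never has an effect. Otherwise let $h(v)$ be the maximum of $\lambda v$ over the vertices of that set. By linear programming duality,

$$P_v[w]=\{y\mid Ey\ge v,\ wy\ge\lceil h(v)\rceil\}.$$

Apply the induction hypothesis to $E$ with the row $w$ appended, and substitute $\lceil h(v)\rceil$ for the last argument. The results are Gomory functions because that argument has non-negative coefficients. ∎

**Lemma 2.4.** *Let $f$ be a Gomory function with $N$ round-ups such that $f(a_j)\le0$ for all $j$. Then one list of length $N$ refutes $\{x\ge0\mid Ax=b\}$ for every $b$ with $f(b)>0$.*

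**Proof.** For each step $g$ of type (iv), in order, put the integer vector $(g(a_1),\dots,g(a_n))$ on the list. We claim that, for every member $g$ of the definition,

$$\sum_j g(a_j)x_j\ge g(b)\tag{2.1}$$

is valid once the cuts up to that step have been made.

For linear $g$ this follows from $Ax=b$. It is preserved by non-negative combinations. It is preserved by maxima, since $x\ge0$. If $g=\lceil g_0\rceil$, then $\sum_j g(a_j)x_j\ge g_0(b)$ is already valid, and the new cut gives (2.1). For $g=f$, inequality (2.1) has no non-negative solution. ∎

We also need the rotation argument of Cook, Coullard and Turán (1987), in a form that does not depend on the right-hand side. Dadush and Tiwari (2020) give a version for lists applied to one convex set.

**Lemma 2.5.** *Given a real matrix $E$, an integer vector $w$, a list $W$ and a positive integer $K$, there is a list $W^*$ of length $1+K(|W|+1)$ with the following property. Let $j\le j'\le j+K$ be integers, and let $P$ be an $E$-polyhedron on which $wy>j-1$. If $W$ refutes $P\cap\{wy=i\}$ for all integers $i$ with $j\le i<j'$, then $wy\ge j'$ on $P[W^*]$.*

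*In particular, $W^*$ refutes $P$ if the width of $P$ along $w$ is less than $K$ and $W$ refutes $P\cap\{wy=i\}$ for every integer $i$.*

**Proof.** Given a matrix $E'$ and an integer vector $u$, choose an integer $L\ge0$ which is at least the value of $\tau$ at every vertex of

$$\{(\lambda,\tau)\ge0\mid\lambda E'-\tau w=u\}.$$

Let $S$ be an $E'$-polyhedron on which $wy\ge i$, where $i$ is an integer, and let $H=\{wy=i\}$. We claim that

$$S[u+Lw]\cap H\subseteq(S\cap H)[u].\tag{2.2}$$

We may assume that $uy$ has a finite minimum $\beta$ on $S\cap H=S\cap\{wy\le i\}$. The dual optimum is attained at one of the above vertices, with $\lambda$ zero on any absent rows. Hence $(u+\tau w)y\ge\beta+\tau i$ on $S$ for some $\tau\le L$. It follows that $(u+Lw)y\ge\beta+Li$ on $S$, and rounding gives (2.2).

The list $W^*$ consists of $w$ followed by $K$ blocks. A block consists of the vectors $u+Lw$, for $u\in W$ in order, and then $w$. Each $L$ is chosen for the matrix $E'$ formed by $E$ and all preceding members of $W^*$.

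The first cut gives $wy\ge j$. Suppose $wy\ge i$ is valid at the start of a block, where $j\le i<j'$. By (2.2), the face $wy=i$ is empty just before the last cut of the block. That cut therefore gives $wy\ge i+1$. ∎

## 3. Some testers need many round-ups

**Theorem 3.1.** *For each $d\ge2$ there is $c_d>0$ such that, for all sufficiently large $\Delta$, the inequality $\rho(A)\ge c_d(\log\Delta)^{d-1}$ holds for*

(i) *some $d$ by $2d$ integer matrix of rank $d$, and*

(ii) *some $1$ by $2d$ matrix of positive integers,*

*with entries at most $\Delta$ in absolute value. This remains true if the tester need only be correct at integer $b$.*

We shall exhibit on the order of $(\log\Delta)^{d-1}$ infeasible right-hand sides. Each needs a fixed amount of progress from the cuts, while the progress made by any one cut, summed over all of them, is bounded. That a cut with a long normal makes little progress is also the basis of the rank bound of Rothvoß and Sanità (2017).

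**Lemma 3.2.** *Let $Q$ be a convex body symmetric about the origin. If $P$ contains a translate of $Q$ and $W$ refutes $P$, then $\sum 1/|u|_Q\ge1$, the sum being over the non-zero members $u$ of $W$.*

**Proof.** Suppose a polyhedron $S$ contains $z+\theta Q$. Then $\lceil\inf_S uy\rceil\le uz-\theta|u|_Q+1$. Hence $S[u]$ contains $z+(\theta-1/|u|_Q)Q$, provided the new factor is positive. If the sum were less than one, $z$ would survive all the cuts. ∎

Fix a totally real number field of degree $d$, with embeddings $\sigma_1,\dots,\sigma_d$ and integral basis $\omega_1,\dots,\omega_d$. Let $B=(\sigma_i(\omega_j))$, and let $\Gamma$ be the group of squares of units. By Dirichlet's unit theorem, $\varepsilon\mapsto(\log\sigma_i(\varepsilon))_i$ maps $\Gamma$ bijectively onto a lattice of rank $d-1$ in the hyperplane of vectors with sum zero.

Multiplication by $\varepsilon\in\Gamma$ is represented by a unimodular matrix $U_\varepsilon$ with

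$$BU_\varepsilon=D_\varepsilon B,\qquad D_\varepsilon=\operatorname{diag}(\sigma_1(\varepsilon),\dots,\sigma_d(\varepsilon)).$$

Put $C=B^{-1}[-1,1]^d$ and $C_\varepsilon=U_\varepsilon C$.

**Lemma 3.3.** *There is a constant $K_0$ such that $\sum_{\varepsilon\in\Gamma}1/|u|_{C_\varepsilon}\le K_0$ for every non-zero $u\in Z^d$.*

**Proof.** With $\pi=uB^{-1}$ we have $|u|_{C_\varepsilon}=\sum_i|\pi_i|\sigma_i(\varepsilon)$. The matrix $B^TB$ is integral; let $\delta>0$ be its determinant. Since $\pi=u(B^TB)^{-1}B^T$, the numbers $\delta\pi_i$ are the conjugates of a non-zero algebraic integer. Thus $\prod_i|\delta\pi_i|\ge1$, and so $|u|_{C_\varepsilon}\ge1/\delta$.

Suppose $|u|_{C_\varepsilon}\le2^j/\delta$, where $j\ge1$. The $d$ numbers

$$j-\log|\delta\pi_i|-\log\sigma_i(\varepsilon)$$

are then non-negative and have sum at most $dj$. This confines the logarithmic image of $\varepsilon$ to a cube of side $dj$. Hence there are $O(j^{d-1})$ such $\varepsilon$, uniformly in $u$. The sum in the lemma is therefore $O(\sum_{j\ge1} j^{d-1}2^{-j})$. ∎

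**Proof of Theorem 3.1.** Let $q$ be a large integer. Obtain $B_1$ by rounding down the entries of $qB$, and put

$$B_2=B_1+I,\qquad A=(B_2\ \ B_1),\qquad E=\begin{pmatrix}B_1\\-B_2\end{pmatrix}.\tag{3.1}$$

Since $B_1$ and $B_2$ commute, $AE=0$. Since $B_2-B_1=I$, both $A$ and $E$ have rank $d$, and $Ey$ is integral only if $y$ is. Thus $E$ maps $R^d$ onto the kernel of $A$, and maps $Z^d$ onto the integer points of that kernel.

Let $p=(\frac12,\dots,\frac12)^T$, and fix $\eta>0$ such that $p+3\eta C$ is integer-free. Let $\Gamma_q$ consist of the $\varepsilon\in\Gamma$ with $q^{-1/3}\le\sigma_i(\varepsilon)\le q^{1/3}$ for all $i$. Then $|\Gamma_q|=\Omega((\log q)^{d-1})$. For $\varepsilon\in\Gamma_q$ define

$$v_i=\lfloor q\sigma_i(\varepsilon)((Bp)_i-2\eta)\rfloor,\qquad v_i'=\lceil q\sigma_i(\varepsilon)((Bp)_i+2\eta)\rceil,$$

and let $S_\varepsilon=\{y\mid B_1y\ge v,\ B_2y\le v'\}$.

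Substitute $y=B^{-1}D_\varepsilon s$, and divide the $i$th row of each group by $q\sigma_i(\varepsilon)$. The constraints become

$$s_i\ge(Bp)_i-2\eta,\qquad s_i\le(Bp)_i+2\eta,$$

with errors $O(q^{-1/3})$ in the coefficients and right-hand sides. So for large $q$ and all $\varepsilon\in\Gamma_q$,

$$U_\varepsilon(p+\eta C)\subseteq S_\varepsilon\subseteq U_\varepsilon(p+3\eta C).\tag{3.2}$$

In particular $S_\varepsilon$ is integer-free.

Put $x^\varepsilon=(-v,v')$ and $b^\varepsilon=Ax^\varepsilon$. The map $\phi(y)=x^\varepsilon+Ey$ carries $S_\varepsilon$ onto $\{x\ge0\mid Ax=b^\varepsilon\}$. Hence (1.1) is inconsistent at $b^\varepsilon$.

Suppose a tester has $N$ round-ups, and let $W$ be the list of Lemma 2.4. Since $x^\varepsilon$ is integral, $\phi^{-1}(P)[wE]\subseteq\phi^{-1}(P[w])$ for every polyhedron $P$ and integer vector $w$. Therefore the list of vectors $wE$, $w\in W$, refutes every $S_\varepsilon$. By (3.2) and Lemmas 3.2 and 3.3,

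$$\eta\,|\Gamma_q|\le\sum_{w\in W,\ wE\ne0}\ \sum_{\varepsilon\in\Gamma_q}\frac1{|wE|_{C_\varepsilon}}\le K_0N.\tag{3.3}$$

For (ii) we aggregate the rows $A_i$ of $A$. Fix an integer row vector $\lambda$ with $\lambda B>0$, so that $\lambda A>0$ for large $q$. With $M=q^4$, put

$$a=\sum_{i=1}^dM^{i-1}A_i+M^d\lambda A.$$

For large $q$, the components of $a$ lie between $M^d/2$ and $q^{4d+2}$.

Suppose $x\ge0$ is an integer solution of $ax=ax^\varepsilon$. The components of $b^\varepsilon$ are $O(q^{7/3})$, hence so are those of $x$. Thus the integers $A_ix-b^\varepsilon_i$ are $O(q^{10/3})$, and are less than $M$ in absolute value. Reducing the equation modulo $M,M^2,\dots,M^d$ shows that they all vanish, which is impossible.

So $ax^\varepsilon$ is an infeasible right-hand side for $a$. Since $aE=0$, the inverse image under $\phi$ of its linear relaxation is again $S_\varepsilon$, and (3.3) holds as before. Taking $q=\lfloor\Delta^{1/(4d+2)}\rfloor$ proves both parts. ∎

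## 4. Some results on boxes and lattice width

For a convex body $Q$ symmetric about the origin, let

$$\mu(Q)=\min\{|u|_Q\mid u\in Z^d,\ u\ne0\}.$$

Besides Minkowski's convex body theorem, we use two standard facts.

The *flatness theorem* says that an integer-free convex body in $R^d$ has width $O(1)$ along some non-zero integer vector (see Kannan and Lovász (1988)).

Secondly, let $M_1\ge\dots\ge M_d$ be the successive minima of $Z^d$ for a norm $|\cdot|$, listed in decreasing order. Then $Z^d$ has a basis $u_1,\dots,u_d$ such that

$$|u_i|\le dM_i,\qquad |u|\ge M_i\ \text{ for all integer } u\notin\operatorname{span}(u_{i+1},\dots,u_d)\tag{4.1}$$

(see Cassels (1959, Chapters V and VIII)). We call such a basis *reduced*.

**Lemma 4.1.** *Let $Q=\{y\mid|\ell_iy|\le r_i,\ 1\le i\le d\}$, where the $\ell_i$ are independent and the $r_i$ are positive. Let $V_1\subset\dots\subset V_d$ be subspaces with $\dim V_i=i$. After the constraints are suitably reordered, there are vectors $p_i\in Q\cap V_i$ with*

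$$\ell_jp_i=0\quad(j<i),\qquad \ell_ip_i=r_i.\tag{4.2}$$

*The vector $p_i/r_i$ depends only on $V_i$ and the ordered forms, and for every $u$,*

$$\max_i|up_i|\le|u|_Q\le2^d\max_i|up_i|.\tag{4.3}$$

**Proof.** Suppose $p_j$ and $\ell_j$ have been chosen for $j<i$. By (4.2), $\ell_1,\dots,\ell_{i-1}$ are independent on $V_{i-1}$. Their common kernel therefore meets $V_i$ in a line. Choose $p_i$ on this line and on the boundary of $Q$. Give the number $i$ to a constraint tight at $p_i$, and change the sign of $p_i$ if necessary. Then (4.2) holds, and it determines $p_i$ within $V_i$.

The matrix $(\ell_jp_i/r_j)$ is triangular, with unit diagonal and entries at most one in absolute value. Hence every $y\in Q$ equals $\sum\xi_ip_i$ with $|\xi_i|\le2^{i-1}$. This gives (4.3). ∎

For the rest of this section, fix a real $k$ by $d$ matrix $E$ and numbers $T_1\ge\dots\ge T_d\ge2$. Put

$$D=\{y\mid|y_i|\le T_i,\ 1\le i\le d\}.$$

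A *box* is a set $Q$ as in Lemma 4.1 in which each $\ell_i$ is a row of $E$ or a unit vector, and each $r_i$ is an integral power of two (negative powers being allowed).

**Lemma 4.2.** *There is $\gamma=\gamma(k,d)$ with the following property. For every non-empty integer-free $E$-polyhedron $S$ with $S-S\subseteq D$, there is a box $Q\supseteq S-S$ with*

$$Q\subseteq2dD,\qquad1\le\mu(Q)\le\gamma.\tag{4.4}$$

**Proof.** Let $h_i$ be the width of $S$ along $E_i$, and put

$$X_t=\{y\in D\mid|E_iy|\le h_i+t\text{ for all }i\}.$$

Then $S-S\subseteq X_0$. For each row choose a point of $S$ maximizing it, and let $z$ be the average of these $k$ points. Each constraint $i$ of $S$ has slack at least $h_i/k$ at $z$. Hence $z+X_0/k\subseteq S$.

By compactness, $z+X_t/k$ is integer-free for some $t>0$. For this $t$, the flatness theorem gives $\mu(X_t)=O(1)$. If $\mu(X_t)<1$, double $t$ until $\mu(X_t)\ge1$ for the first time. This must happen, since $X_t=D$ for large $t$. At that moment $\mu(X_t)<2$, since $X_{2t}\subseteq2X_t$. In either case $1\le\mu(X_t)=O(1)$.

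Scale the constraints of $X_t$ to have right-hand side one, and choose $d$ of them with the largest absolute determinant. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$. So the chosen constraints define a parallelepiped between $X_t$ and $dX_t$. Undo the scaling, and round the $d$ right-hand sides up to powers of two. This gives a box between $X_t$ and $2dX_t$. ∎

We call a box *critical* if it satisfies (4.4).

**Lemma 4.3.** *For fixed $\alpha\ge1$, the number of boxes $Q\subseteq\alpha D$ with $1/\alpha\le\mu(Q)\le\alpha$ is $O(\prod_{i<d}\log T_i)$, the constant depending also on $\alpha$.*

**Proof.** Apply Lemma 4.1 with $V_i$ spanned by the first $i$ unit vectors. There are $O(1)$ ordered choices of the forms $\ell_i$, so we fix one. The $i$th component of $p_i$ has absolute value $h_i=\theta_ir_i$, where $\theta_i>0$ is now fixed. Since $p_i\in Q$, we have $h_i\le\alpha T_i$.

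Consider the vectors $u$ whose first $i-1$ components vanish and which satisfy $|up_j|<2^{-d}/\alpha$ for $j\ge i$. They also satisfy $up_j=0$ for $j<i$. By (4.3), none of them is a non-zero integer vector. Minkowski's theorem in dimension $d-i+1$ gives

$$h_ih_{i+1}\cdots h_d\ge(2^d\alpha)^{-d}.$$

As $T_j\le T_i$ for $j\ge i$, it follows that $|\log h_i|=O(\log T_i)$. Thus $r_i/r_d$ has $O(\log T_i)$ possible values for each $i<d$. These ratios determine $Q$ up to scaling by a power of two, and the bounds on $\mu(Q)$ leave $O(1)$ scales. ∎

A critical box with large minima will be expensive to treat, because its slices can be large. The next lemma supplies enough other boxes to pay for it.

**Lemma 4.4.** *Let $Q$ be critical, and let $M_1\ge\dots\ge M_d$ be the successive minima for $|\cdot|_Q$. There is a non-empty family $\mathcal F(Q)$ of $\Omega(\prod_{i<d}(1+\log M_i))$ boxes $Q'\subseteq Q$, each satisfying*

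$$|u|_Q\le4^d\,|u|_{Q'}^2\qquad\text{for all }u\in Z^d.\tag{4.5}$$

**Proof.** Take a reduced basis $u_1,\dots,u_d$. Apply Lemma 4.1 with $V_i$ the common kernel of $u_{i+1},\dots,u_d$. For integers

$$s_1\ge\dots\ge s_{d-1}\ge s_d=0,\qquad s_i\le\tfrac12\log M_i,\tag{4.6}$$

let $Q'$ be obtained from $Q$ by replacing each $r_i$ by $2^{-s_i}r_i$. Let $\mathcal F(Q)$ consist of these boxes, which are distinct for distinct $s$.

Since the $M_i$ are non-increasing, a $(d-1)$-tuple of non-negative integers obeying the upper bounds in (4.6) still obeys them after being sorted into non-increasing order. As $M_d\ge1$, this gives

$$|\mathcal F(Q)|\ge\frac1{(d-1)!}\prod_{i<d}\big(1+\lfloor\tfrac12\log M_i\rfloor\big).$$

By (4.2) and the ordering in (4.6), $2^{-s_j}p_j\in Q'$ for every $j$. Let $u\ne0$ be an integer vector, and let $i$ be least with $up_i\ne0$. Then $u$ does not vanish on $V_i$, so $|u|_Q\ge M_i$ by (4.1). Using (4.3),

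$$|u|_{Q'}\ge\max_{j\ge i}2^{-s_j}|up_j|\ge2^{-d}M_i^{-1/2}|u|_Q\ge2^{-d}|u|_Q^{1/2}.$$

This is (4.5). ∎

## 5. Few round-ups always suffice

This section proves the following bound.

**Theorem 5.1.** *Under (1.2), $\rho(A)=O((\log\Delta)^{d-1})$.*

Together with Theorem 3.1(i), this establishes (1.3). For $n>2d$, append an identity block diagonally to the matrix $A$ of (3.1). A tester for the enlarged matrix restricts to a tester for $A$.

The main step concerns polytopes, and it requires no rationality.

**Proposition 5.2.** *Let $E$ be a real $k$ by $d$ matrix, and let $T_1\ge\dots\ge T_d\ge2$. There is a list of length $O(\prod_{i<d}\log T_i)$ which refutes every integer-free $E$-polyhedron whose width in the $i$th coordinate is at most $T_i$ for all $i$.*

**Proof.** We use induction on $d$. For $d=1$, the list $(1)$ refutes every integer-free interval.

Let $d\ge2$. There are finitely many critical boxes, by Lemma 4.3. Choose a maximal collection $\mathcal Q$ of them whose families $\mathcal F(Q)$ are pairwise disjoint. By (4.4) and (4.5), every member $Q'$ of one of these families lies in $2dD$ and has $2^{-d}\le\mu(Q')\le\gamma$. Lemmas 4.3 and 4.4 therefore give

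$$\sum_{Q\in\mathcal Q}\ \prod_{i<d}\big(1+\log M_i(Q)\big)=O\Big(\prod_{i<d}\log T_i\Big).\tag{5.1}$$

For each $Q\in\mathcal Q$, fix a reduced basis $u_1,\dots,u_d$ for $|\cdot|_Q$, and put $T_i'=4^dd^2M_i(Q)^2$. Say that a polyhedron *belongs to* $Q$ if its width along $u_i$ is at most $T_i'$ for all $i$.

Use the $u_iy$ as coordinates. If an integer-free $E$-polyhedron belongs to $Q$, its slices $u_dy=j$, for integer $j$, are integer-free polyhedra in $R^{d-1}$. They have one fixed constraint matrix with $k$ rows, and coordinate widths at most $T_1',\dots,T_{d-1}'$. By induction, all such slices are refuted by one list of length $O(\prod_{i<d-1}\log T_i')$.

Moreover $T_d'\le4^dd^2\gamma^2=O(1)$. So Lemma 2.5 gives a list $W_Q$, of length $O(\prod_{i<d-1}\log T_i')$, which refutes every integer-free $E$-polyhedron belonging to $Q$. By (5.1), the concatenation of the lists $W_Q$ has the required length.

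It remains to show that every non-empty $S$ as in the proposition belongs to some $Q\in\mathcal Q$. Lemma 4.2 gives a critical box $Q_0\supseteq S-S$. By maximality, $\mathcal F(Q_0)$ shares a member $Q'$ with $\mathcal F(Q)$ for some $Q\in\mathcal Q$. For the reduced basis of this $Q$, the width of $S$ along $u_i$ is at most

$$|u_i|_{Q_0}\le4^d|u_i|_{Q'}^2\le4^d|u_i|_Q^2\le T_i'.$$

Thus $S$ belongs to $Q$. ∎

For integer matrices, the restriction on the widths can be removed.

**Corollary 5.3.** *Let $E$ be an integer $k$ by $d$ matrix with entries at most $\Delta$ in absolute value. One list of length $O((\log\Delta)^{d-1})$ refutes every integer-free $P_v$.*

**Proof.** All subdeterminants of $E$ are at most $\delta=d!\Delta^d$ in absolute value. We use the proximity theorem of Cook, Gerards, Schrijver and Tardos (1986), with zero objective: if an $E$-polyhedron has an integer point, then each of its points is within $d\delta$, in every coordinate, of one of its integer points.

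Let $P_v$ be non-empty and integer-free. Choose a minimal set $I$ of rows for which $P=\{y\mid E_Iy\ge v_I\}$ is integer-free. Let $y\in P$ and $i\in I$. Within $d\delta$ of $y$ there is an integer point satisfying all the constraints in $I$ other than $i$. It must violate constraint $i$. Hence $0\le E_iy-v_i\le d^2\delta\Delta$.

Let $d'\ge1$ be the rank of $E_I$. Make a unimodular change of coordinates which brings $d'$ independent rows of $E_I$ to Hermite normal form $(H\ \ 0)$. The entries of $H$ are at most $\delta$ in absolute value. Now $P=P'\times R^{d-d'}$, and by Cramer's rule the coordinate widths of $P'$ are $\Delta^{O(1)}$.

Proposition 5.2 gives a list of length $O((\log\Delta)^{d'-1})$, independent of $v$, which refutes $P$ and hence $P_v$. Concatenate these lists over the at most $2^k$ choices of $I$. ∎

**Proof of Theorem 5.1.** By Cramer's rule, the kernel of $A$ is spanned by integer vectors with entries $\Delta^{O(1)}$. Hence its lattice of integer points has a basis with such entries. Let $E$ have this basis as its columns, and extend it to a unimodular matrix $(U\ \ E)$. Let $L$ be a rational left inverse of $AU$.

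The equation $Ax=b$ has an integer solution exactly when $AULb=b$ and $Lb$ is integral. Its integer solutions are then $ULb+Ey$, $y\in Z^d$. Let $f_E$ be the function given by Lemma 2.3 for the list of Corollary 5.3. Then

$$f(b)=\max\Big\{\max_i|(AULb-b)_i|,\ \max_j\big(\lceil(Lb)_j\rceil-(Lb)_j\big),\ f_E(-ULb)\Big\}$$

is a Gomory tester for (1.1). It has at most $n-d$ more round-ups than $f_E$. ∎

## 6. Closed forms when the coefficients are real

In this section $E$ is an arbitrary real $k$ by $d$ matrix, and we consider

$$Ey\ge v,\qquad y\text{ integer},\tag{6.1}$$

as $v$ ranges over $R^k$. Gomory functions may have real coefficients, and constants may depend on the data. Following Blair and Jeroslow, we speak of an *unrestricted* Gomory function if negative multipliers are allowed in Definition 2.1(ii).

Cuts for a single irrational polytope were studied by Dunkel and Schulz (2013) and by Dadush, Dey and Vielma (2014). Test sets of generic real matrices were studied by Bárány and Scarf (1998). Our concern is the existence of one formula for all $v$.

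A *positive circuit* is the support of an extreme ray of $\{\lambda\ge0\mid\lambda E=0\}$. A subspace is *rational* if it has a basis of rational vectors.

**Theorem 6.1.** *The following are equivalent:*

(i) *(6.1) has a tester which is a Gomory function;*

(ii) *(6.1) has a tester which is an unrestricted Gomory function;*

(iii) *the rows in each positive circuit of $E$ span a rational subspace.*

*When these hold, one finite list refutes every integer-free $P_v$.*

If every set of at most $d$ rows is independent, then each positive circuit spans $R^d$. So (iii) holds for almost all $E$. It fails for the matrix with rows $B$ and $-B$, which underlies Section 3.

**Lemma 6.2.** *Suppose $E$ satisfies (iii) and has no zero row. Put $\kappa_i=\|E_i\|_1$. Then:*

(a) *rounding down any point of $P_{v+\kappa}$ gives an integer point of $P_v$;*

(b) *if $P_{v+\kappa}=\emptyset$, there is a positive circuit $I$ whose slacks on $P_v$ are at most a constant independent of $v$;*

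(c) *for any positive circuit $I$, choose unimodular coordinates in which its rows have the same span as the last $p\ge1$ unit vectors. Then the matrix $E'$ formed by the first $d-p$ columns satisfies (iii).*

**Proof.** Part (a) is immediate.

For (b), Farkas' lemma gives $\lambda(v+\kappa)>0$ for one of finitely many fixed generators $\lambda$ of extreme rays. On $P_v$ we then have $\lambda(Ey-v)=-\lambda v<\lambda\kappa$.

For (c), let $\lambda$ be the dependency with support $I$, and let $\lambda'E'=0$, where $\lambda'\ge0$ has support $J$. Then $\lambda'E=\nu E$ for some $\nu$ supported in $I$. For large $t$, the vector $\lambda'-\nu+t\lambda$ is a non-negative dependency of $E$ with support $I\cup J$. This support is a union of positive circuits, so its rows span a rational subspace. The projection of that subspace to the first $d-p$ coordinates is the span of the rows of $E'_J$. ∎

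**Proof of Theorem 6.1.** Assume (iii). We construct the list by induction on $d$; for $d=0$ an integer-free polyhedron is empty. Zero rows may be discarded.

If $P_v$ is non-empty and integer-free, Lemma 6.2(a) shows that (b) applies. In the coordinates of (c), the last $p$ coordinates have uniformly bounded width on $P_v$. Fixing them at integer values leaves an integer-free polyhedron with matrix $E'$. All these polyhedra are refuted by one list, by induction. Apply Lemma 2.5 $p$ times, releasing one coordinate each time, and concatenate the resulting lists over all $I$. Lemma 2.3 now gives (i), which trivially implies (ii).

For the remaining implication, observe that each unrestricted Gomory function $f$ has a number $N$ with this property: on every segment of length at most one, $f$ is piecewise affine with at most $N$ pieces (intervals or points), and varies by at most $N$. The existence of such a number is clear for linear functions, and is preserved by each operation in the definition. Thus $\{f\le0\}$ meets every such segment in at most $N$ intervals.

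Suppose $f$ is a tester and the positive circuit $I$ violates (iii). Then the group $E_IZ^d$ is not discrete. For otherwise it would have the same rank as $E_I$, and the kernel of $E_I$ would be spanned by integer vectors. So we may choose $z\in Z^d$ with $0<\|E_Iz\|\le1/N$.

For $0\le t\le N$ put $v_I(t)=tE_Iz$. Fix the other components of $v(t)$ so low that $0,z,\dots,Nz$ satisfy those constraints. Then $v(t)$ is feasible for $t=0,1,\dots,N$. But the positive dependency forces $E_Iy=tE_Iz$ for every solution $y$, so only countably many $t$ are feasible. A countable set with more than $N$ points is not a union of $N$ intervals. This contradiction shows that (ii) implies (iii). ∎

We turn to the value function $G_c(v)=\inf\{cy\mid y\in P_v\cap Z^d\}$.

**Theorem 6.3.** *Let $c$ be a non-negative combination of the rows of $E$. The following are equivalent:*

(a) *(6.1) has a Gomory tester, and there is a Gomory function $g$ such that $G_c(v)$ is attained and equals $g(v)$ whenever (6.1) is consistent;*

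(b) *the matrix obtained by appending the row $-c$ to $E$ satisfies Theorem 6.1(iii).*

**Proof.** If (a) holds with tester $f$, then $\max\{f(v),g(v)+t\}$ is a tester for $Ey\ge v$, $-cy\ge t$. This gives (b).

Assume (b), and $c\ne0$. (For $c=0$, use Theorem 6.1 and $g=0$.) Then $E$ satisfies (iii), and so has a tester. We first show that there is a constant $K$ such that

$$\text{if }P_v\cap Z^d\ne\emptyset,\text{ every }y\in P_v\text{ is within distance }K\text{ of }P_v\cap Z^d.\tag{6.2}$$

By Hoffman (1952), the distance from $y$ to a non-empty $P_{v'}$ is at most a constant times the largest violation of its constraints. Discard zero rows and use induction on $d$, the case $d=0$ being trivial. If $P_{v+\kappa}\ne\emptyset$, move $y$ a bounded distance into it and round down. Otherwise take $I$ from Lemma 6.2(b) and an integer point $z\in P_v$. Replacing $v_I$ by $E_Iz$ is a bounded change, and it produces the polyhedron $P_v\cap\{E_Iy=E_Iz\}$. Move $y$ into this polyhedron and apply induction to $E'$. This proves (6.2).

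Suppose now that $c$ is rational, and scale it to be integral. Let $W$ be the list of Theorem 6.1 for the enlarged matrix. It refutes $P_v\cap\{cy=i\}$ whenever $i<G_c(v)$. By (6.2), for feasible $v$ the value $G_c(v)$ exceeds the linear programming value by at most $K\|c\|$. Lemma 2.5 with $w=c$ gives one list $W^*$ for which the minimum of $cy$ on $P_v[W^*]$ is $G_c(v)$. Lemma 2.3 supplies $g$.

For general $c$, let $V$ be the least rational subspace containing it. Say that an independent set of rows *supports* $c$ if $c$ is a combination of them with all coefficients positive. By (b), the span of every such set contains $V$.

All $c'\in V$ near $c$ have the same supporting sets as $c$. Indeed, those of $c$ persist. Conversely, if $c'$ is close enough, a set which supports $c'$ has $c$ in its cone. It therefore contains a supporting set of $c$, and equals that set by independence. So (b) holds for $c'$ as well.

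Let $v$ be feasible, and let $y^*$ minimize $cy$ on $P_v$. Some supporting set is tight at $y^*$, so $y^*$ also minimizes all these $c'$. Let $c_1,\dots,c_p$ be a basis of $V$ consisting of integer vectors. Choose $\delta>0$ and a smaller bounded neighborhood $\mathcal N$ of $c$ in $V$, such that the preceding conclusion applies to $c'\pm\delta c_j$ for all $c'\in\mathcal N$. Then

$$\delta\,|c_j(y-y^*)|\le c'(y-y^*)\qquad\text{for }y\in P_v,\ c'\in\mathcal N.$$

By (6.2), in minimizing $c'$ we need consider only integer points with $c'(y-y^*)\le K\|c'\|$. On these, the integer vector $(c_jy)_j$ takes finitely many values, so the minimum is attained. Furthermore, if $z$ and $z'$ are optimal for two objectives in $\mathcal N$, then $(c_j(z-z'))_j$ lies in a finite set $X\subset Z^p$ which does not depend on $v$.

Write $c=\sum\beta_jc_j$. The vectors $\beta'$ for which $\beta'\xi$ and $\beta\xi$ have the same sign, for all $\xi\in X$, form a relatively open rational cone. Hence $c$ is a convex combination $\sum\theta_lc^l$ of rational vectors $c^l\in\mathcal N$ whose coefficients lie in this cone. By the agreement of signs, an optimal solution for $c$ is optimal for every $c^l$. Thus $G_c=\sum\theta_lG_{c^l}$ at all feasible $v$, and the rational case completes the proof. ∎

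**Remark.** Consider minimizing $c_1y_1+c_2y_2$, with $c_1,c_2>0$, over non-negative integers satisfying $y_1+\sqrt2\,y_2\ge v$. By Theorem 6.3, the value is a Gomory function of $v$ unless $c_2=\sqrt2\,c_1$. In the excluded case it has arbitrarily many jumps in intervals of length one, so it is not even an unrestricted Gomory function. Its distance from the linear programming value is nevertheless bounded.

## 7. The example of a single equation

Let $\rho_n(\Delta)$ be the largest value of $\rho(A)$ over all equations

$$a_1x_1+\dots+a_nx_n=b,\qquad a_j\in\{1,\dots,\Delta\}.$$

**Corollary 7.1.** *For fixed $n\ge3$, $\rho_n(\Delta)=O((\log\Delta)^{n-3})$. For fixed $n\ge4$, $\rho_n(\Delta)=\Omega((\log\Delta)^{\lfloor n/2\rfloor-1})$. In particular, $\rho_3$ is bounded and $\rho_4(\Delta)=\Theta(\log\Delta)$.*

**Proof.** The lower bound is Theorem 3.1(ii), with one coefficient repeated if $n$ is odd.

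For the upper bound, take $E$ as in the proof of Theorem 5.1, with $d=n-1$. Every non-empty $P_v$ is a translate of $\theta\Sigma$ for some $\theta\ge0$, where $\Sigma$ is the simplex $\{y\mid E_iy\ge-1\text{ for all }i\}$. This simplex contains a ball of radius $\Delta^{-O(1)}$ and lies in one of radius $\Delta^{O(1)}$.

Take a reduced basis $u_1,\dots,u_d$ for the norm $|\cdot|_{\Sigma-\Sigma}$. Then $M_1/M_d\le\Delta^{O(1)}$. If $P_v$ is integer-free, the flatness theorem gives $\theta M_d=O(1)$. So $P_v$ has width $O(1)$ along $u_d$, and width at most $\Delta^{O(1)}$ along every $u_i$.

Apply Proposition 5.2 in dimension $d-1$ to the slices $u_dy=j$, and then Lemma 2.5. This gives a list of length $O((\log\Delta)^{d-2})$, which replaces that of Corollary 5.3 in the proof of Theorem 5.1. ∎

We have not determined the order of $\rho_n$ for $n\ge5$, nor in general the order of $\max\rho(A)$ when $n<2d$. Our lower bound also says nothing about the number of round-ups in an unrestricted Gomory tester, since Lemma 2.4 depends on the multipliers being non-negative.
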